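# A GEOMETRICALLY CONVERGENT ON-LINE SURROGATE SCHEME FOR STOCHASTIC DISCRETE RESOURCE ALLOCATION UNDER A TRANSFER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the on-line allocation of $K$ identical resources to $N$ users when only noisy cost differences between neighboring allocations are observed. Gokbayrak and Cassandras proved almost sure convergence of a surrogate gradient scheme, without a rate, under a sign condition on every component of the gradient. We assume only that a user who holds more than its optimal share can lower the cost by at least $\Delta$ by giving one resource to some other user. This condition follows from theirs, and it requires neither convexity nor separability. If averages over $B$ periods have mean square error at most $\sigma^2/B$ in the maximum norm, a new surrogate update, tuned to $\Delta$ and $\sigma$, converges geometrically in mean. The expected number of periods ever spent at non-optimal allocations is $O((1+\sigma^2/\Delta^2)N\log K)$. For $K\ge N^2$ we prove that this order is optimal on this class of problems. Variants need neither constant, and one of them converges almost surely under the noise conditions of the original theorem.

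## 1 Introduction

Let $N,K\ge2$, and let the feasible allocations form a nonempty set

$$A_d\subseteq\Big\{r\in\mathbb Z_+^N:\ \sum_{i=1}^N r_i=K\Big\}. \tag{1}$$

We speak of the *capacity problem* when equality holds in (1). The goal is to find the allocation $r^*\in A_d$ that minimizes an unknown expected cost $J_d$. The system must run at a feasible allocation at all times. Each period of operation yields estimates of the cost differences between nearby allocations, for instance through perturbation analysis.

Gokbayrak and Cassandras [1] apply stochastic approximation to a real-valued surrogate state $\rho$ and operate the system at an integer neighbor of $\rho$; see also [2]. Their main result, Theorem 7.1 of [1], gives almost sure convergence to the optimum $\rho^*$. Its hypothesis (H1) requires each component of the surrogate gradient to agree in sign with $\rho_i-\rho_i^*$. The method is meant to be faster than schemes that move one resource at a time [3], but the theorem gives no rate. Moreover, (H1) can fail for a separable quadratic cost (see Section 4).

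Later guarantees of global convergence mostly rely on convexity. Lim [4] and Zhang, Zheng and Lavaei [5],[6] treat $L^\natural$-convex costs. The subgradient and cutting-plane bounds in [5],[6] are quadratic in the range of the variables. For $M^\natural$-concave rewards, Oki and Sakaue [7] obtain error $O(K^{3/2}\sqrt{N/T})$ from $T$ noisy evaluations. Fontaine, Mannor and Perchet [8] use nested binary searches for separable concave rewards. Geometrically decreasing steps give linear rates for sharp, weakly convex functions, with constants that depend on a Lipschitz bound [9]. Without such regularity, stochastic subgradient iterations can converge to points that are not even local minimizers [10].

Two other lines of work are close to ours. Without noise, the minimizer cut of Shioura [11], extended to quasi M-convex functions in [12], converts a comparison of neighbors into a bound on one coordinate of the optimum. This idea, like scaling [13], gives running times polynomial in $\log K$. With noise, bisection on a line still takes logarithmic time [14],[15] and converges geometrically in mean [16]. Its extension to graphs [17] needs answers that point along a shortest path to the target, which an improving transfer need not do.

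We ask whether the geometric rate of noisy bisection survives for $N$ coupled users without convexity. Let $W$ be the total number of periods, over the infinite horizon, in which the system operates at an allocation other than $r^*$. Under the transfer condition (H0) with margin $\Delta$ and the noise condition (E) with level $\sigma$, both stated in Section 4, put

$$\kappa=1+\sigma^2/\Delta^2 .$$

We prove the following.

- For every set (1), a scheme tuned to $\Delta$ and $\sigma$ uses $O(\kappa)$ periods per iteration and satisfies $E\|\rho_n-r^*\|_1\le8Ke^{-n/(40N)}$. Hence $E[W]=O(\kappa N\log K)$ (Theorem 6.2). No bound on the cost or its slopes enters.
- If only $\sigma$ is known, then $E[W]=O(\kappa N\log(NK\kappa))$. If neither constant is known, $E[W]$ is still logarithmic in $K$ (Theorem 6.3).
- For the capacity problem with $K\ge N^2$, every scheme that observes local cost differences has $E[W]=\Omega(\kappa N\log K)$ on some instance satisfying (H0) and (E) (Theorem 7.1).

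For comparison, consider an M-convex cost whose unique optimum has gap $\Delta\le1$, with independent unit sub-Gaussian evaluation errors. The bound in [7] identifies the optimum with constant probability from $O(NK^3/\Delta^2)$ evaluations. Theorem 6.2 needs $O(N^2\log N\log K/\Delta^2)$.

The comparison that we use is the minimizer cut of [11],[12]. The new ingredient is an update that absorbs a constant rate of wrong cuts, without storing or rechecking any of them. Making every cut reliable by repetition would cost a further logarithmic factor.

Section 2 describes the update, and Section 3 maps surrogate states to allocations. Section 4 states the assumptions. Section 5 introduces the Lyapunov function, and Section 6 gives the algorithm and its convergence analysis. The lower bound is stated in Section 7 and proved in the Appendix.

## 2 Basic approach

We write $e_j$ for the $j$th unit vector, $\mathbf 1$ for the vector of ones, and $x^+=\max(x,0)$. The subscript $n$ counts iterations and is omitted within a single iteration.

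The controller keeps two numbers for each user $j$. The *floor* $z_j\in\mathbb R$ is a tentative lower bound on $r_j^*$. The *allowance* $a_j>0$ determines how fast this bound is withdrawn. The capacity above the floors is shared equally, which defines the surrogate state:

$$m=K-\sum_j z_j>0,\qquad u=m/N,\qquad \rho=z+u\mathbf 1. \tag{2}$$

Thus $\sum_j\rho_j=K$. We allow $\rho$ to leave the convex hull of $A_d$.

In each iteration the observations nominate one user $j$, with the claim that $\rho_j\le r_j^*$. Fresh observations then accept or reject the nomination. Two operations follow.

1. The nominated user is updated:
$$(z_j,a_j)\leftarrow\begin{cases}\big(z_j+u/4,\ \max\{a_j-u/2,\ u/2\}\big)&\text{if accepted},\\ \big(z_j-u,\ a_j+u\big)&\text{if rejected}.\end{cases} \tag{3}$$

2. Every floor is then lowered slightly. With $\gamma=1/(20N)$,
$$(z_k,a_k)\leftarrow\big(z_k-\gamma a_k,\ (1+\gamma)a_k\big),\qquad k=1,\dots,N. \tag{4}$$

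Both operations keep $m$ and all allowances positive. A floor that was raised in error may belong to a user who is never nominated again. Operation (4) withdraws such a floor at an increasing speed.

## 3 From surrogate states to feasible allocations

Given $\rho$, let $r$ be a point of $A_d$ nearest to $\rho$ in Euclidean distance. Let the *donor* $i$ maximize $r_i-\rho_i$. Ties are broken by a fixed rule. Define

$$r^j=r-e_i+e_j,\qquad \mathcal C=\{j:\ r^j\in A_d\}. \tag{5}$$

The set $\mathcal C$ contains $i$, since $r^i=r$. The system operates at $r$, and the at most $N$ candidates $r^j$ are compared.

**Lemma 3.1** *For every $j\in\mathcal C$ we have $r^j_j\ge\rho_j$.*

**Proof.** The components of $r-\rho$ sum to zero, so $r_i\ge\rho_i$. This settles the case $j=i$. For $j\ne i$, the choice of $r$ gives

$$0\le\|r^j-\rho\|_2^2-\|r-\rho\|_2^2=2\big[(r_j+1-\rho_j)-(r_i-\rho_i)\big],$$

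so $r_j+1\ge\rho_j$. ■

For the capacity problem, finding $r$ is a deterministic separable convex problem, solvable in polynomial time [13]. For other sets $A_d$ it may be harder. Our bounds count observation periods and do not include this computation.

**Example.** Take the capacity problem with $N=3$, $K=10$ and $\rho=[2.3,4.6,3.1]$. Then $r=[2,5,3]$ and $i=2$. The candidates are $[3,4,3]$, $[2,5,3]$ and $[2,4,4]$.

## 4 Cost functions and sensitivity estimates

### 4.1 The transfer condition

Our only assumption on the cost is the following.

**(H0)** There are $r^*\in A_d$ and $\Delta>0$ with this property: whenever $r\in A_d$ and $r_i>r_i^*$, some $j$ satisfies $r-e_i+e_j\in A_d$ and
$$J_d(r-e_i+e_j)\le J_d(r)-\Delta .$$

It follows that $r^*$ is the unique minimizer. The recipient $j$ is not required to be short of resources, and some transfers toward $r^*$ may raise the cost. Since $A_d$ is finite, strict improvement in every case gives (H0) for some $\Delta$.

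Recall from [18] that $J_d$ is *M-convex* if, for all $x,y\in A_d$ and $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ such that

$$J_d(x)+J_d(y)\ge J_d(x-e_i+e_j)+J_d(y+e_i-e_j), \tag{6}$$

where both new points are feasible. Separable convex costs for the capacity problem have this property.

**Proposition 4.1** *Condition (H0) holds in each of the following cases.*

*(a) The capacity problem under hypothesis (H1) of [1].*

*(b) An M-convex cost with a unique minimizer. Here $\Delta$ can be taken to be the gap between the best and second-best costs.*

*(c) The capacity problem with a bottleneck cost $J_d(r)=\max_k c_k(r_k)$, where each $c_k$ is strictly decreasing on $\{0,\dots,K\}$ and all the values $c_k(x)$ are distinct.*

**Proof.** (a) Under (H1) the surrogate optimum is unique, so it equals $r^*$ by Theorem 5.1 of [1]. We use two parts of (H1): the surrogate gradient $h$ is nonzero away from $r^*$, and $h_i(\rho)\ge0$ when $\rho_i\ge r_i^*$.

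Let $r_i>r_i^*$ and $\hat\rho=r-e_i+\mathbf 1/N$. The feasible neighbors of $\hat\rho$ in the sense of [1] are exactly the $N$ points $r^j=r-e_i+e_j$. The gradient in [1] is normalized to have sum zero, so

$$h_j(\hat\rho)=J_d(r^j)-\frac1N\sum_kJ_d(r^k). \tag{7}$$

Since $\hat\rho_i>r_i^*$, we have $h_i(\hat\rho)\ge0$. Since $h(\hat\rho)\neq0$, some $h_j(\hat\rho)$ is negative. Hence $J_d(r^j)<J_d(r)$.

(b) Apply (6) with $x=r$ and $y=r^*$.

(c) Let $r_k^*$ count the values of $c_k$ that are among the $K$ largest of all the values. Suppose $r_i>r_i^*$, and put $b=r-e_i$. Some $k$ has $b_k<r_k^*$. Therefore the index $j$ maximizing $c_j(b_j)$ also has $b_j<r_j^*$, and so $j\neq i$. Then $J_d(r)=c_j(b_j)>J_d(b+e_j)$. ■

**Example (continued).** Let $J_d(r)=(r_1-2)^2+(r_2-6)^2+10(r_3-2)^2$, so that $r^*=[2,6,2]$. The three candidates cost $15$, $11$ and $44$. The point $\rho$ lies inside their convex hull, and (7) gives $h_1(\rho)<0$ although $\rho_1>r_1^*$. Thus (H1) fails, while (H0) holds by part (b).

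### 4.2 Nomination and confirmation

Hold $r$ and $i$ fixed for a batch of $B$ periods. For $j\in\mathcal C$, let $Y_j$ be the resulting estimate of $J_d(r^j)-J_d(r)$. Let $\Im$ denote the information available when the batch starts. We assume:

**(E)** For every batch,
$$E\Big[\max_{j\in\mathcal C}\big|Y_j-(J_d(r^j)-J_d(r))\big|^2\ \Big|\ \Im\Big]\le\sigma^2/B .$$

This permits dependence between periods and a transient bias. By (7), it holds with $\sigma^2=2\sigma_0^2$ if the gradient errors in [1] are martingale differences whose squared Euclidean norms have conditional mean at most $\sigma_0^2$. For independent unit sub-Gaussian errors in the individual costs, it holds with $\sigma^2=O(\log N)$.

A first batch nominates a user $j$ minimizing $Y_j$. A second batch, with the same $r$ and $i$, gives estimates $Y'$. For a tolerance $\tau>0$, the nomination is accepted if

$$Y'_j\le\min_{k\in\mathcal C}Y'_k+\tau . \tag{8}$$

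**Lemma 4.2** *Assume (H0), (E) and*

$$\tau\le\Delta/2,\qquad B\tau^2\ge1600\sigma^2. \tag{9}$$

*Let $q=1/100$. Conditionally on the history before the iteration:*

**(P1)** *The probability of rejection is at most $2q$.*

**(P2)** *Given also a nominee $j$ with $\rho_j>r_j^*$, the probability of acceptance is at most $q$.*

**Proof.** Call a batch accurate if all its errors are at most $\tau/4$ in absolute value. By (E) and Markov's inequality, a batch is inaccurate with conditional probability at most $16\sigma^2/(B\tau^2)\le q$.

If the first batch is accurate, then $J_d(r^j)$ is within $\tau/2$ of the smallest candidate cost. If the second batch is also accurate, (8) follows. This proves (P1).

Suppose $\rho_j>r_j^*$. Lemma 3.1 gives $r_j^j>r_j^*$. Apply (H0) to the allocation $r^j$ and the user $j$. Since $r^j-e_j+e_k=r^k$, some $k\in\mathcal C$ has $J_d(r^k)\le J_d(r^j)-\Delta$. An accurate second batch then gives $Y'_j-Y'_k\ge\Delta-\tau/2>\tau$, and the nomination is rejected. This proves (P2). ■

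## 5 Recovery of the optimal allocation

For a controller state $(z,a)$, define

$$s_j=(z_j+a_j-r_j^*)^+,\qquad Q_j=\frac{s_j^2}{a_j},\qquad Q=\sum_jQ_j,\qquad \Psi=m+3Q. \tag{10}$$

The term $m$ measures the capacity that is still uncommitted. The term $Q_j$ is large when floor $j$ is too high and its allowance is too small to correct it soon.

**Lemma 5.1** *Every controller state satisfies*

$$\sum_ja_j\le2m+Q,\qquad \|\rho-r^*\|_1\le2\Psi. \tag{11}$$

*If $\|\rho-r^*\|_1<1$, then the operating allocation is $r^*$.*

**Proof.** Since $s_j\le(a_j+Q_j)/2$,

$$\sum_ja_j=m+\sum_j(z_j+a_j-r_j^*)\le m+\frac12\sum_ja_j+\frac Q2 .$$

This is the first inequality.

If $t=z_j-r_j^*>0$, then $Q_j=(t+a_j)^2/a_j\ge4t$. The components of $\rho-r^*$ sum to zero, so

$$\|\rho-r^*\|_1=2\sum_j(\rho_j-r_j^*)^+\le2m+2\sum_j(z_j-r_j^*)^+\le2m+Q/2\le2\Psi .$$

The zero sum also gives $\|\rho-r^*\|_\infty\le\frac12\|\rho-r^*\|_1$. When this is below $1/2$, the unique integer point nearest to $\rho$ is $r^*$. ■

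## 6 Optimization algorithm

Fix a batch length $B\ge1$ and a tolerance $\tau>0$.

- Start with $z=0$ and $a=(K/N)\mathbf 1$.
- For $n=0,1,\dots$:
  1. Compute $\rho_n$ from (2).
  2. Find a nearest feasible allocation $r_n$, the donor, and the candidates (5).
  3. Operate at $r_n$ for $B$ periods and nominate a user.
  4. Operate at $r_n$ for $B$ more periods and apply the test (8).
  5. Apply (3) and then (4).

### 6.1 Convergence analysis

**Lemma 6.1** *If an iteration satisfies (P1) and (P2), then its final value $\Psi'$ satisfies*

$$E[\Psi'\mid\Im]\le\Big(1-\frac1{40N}\Big)\Psi, \tag{12}$$

*where $\Im$ is the history before the iteration. If a nominee with $\rho_j\le r_j^*$ is accepted, the same bound holds for $\Psi'$ itself.*

**Proof.** A tilde denotes a value after (3) and before (4). Operation (3) changes only the term $Q_j$ of the nominee. Write $a=a_j$, $s=s_j$ and $w=u/(a+u)$.

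*Step 1. Rejection.* The sum $z_j+a_j$ is unchanged and $\tilde a=a+u$. Therefore

$$\tilde Q_j=(1-w)Q_j. \tag{13}$$

*Step 2. Acceptance when $\rho_j\le r_j^*$.* We claim that $\tilde Q_j\le Q_j$.

If $u\ge a$, then $\tilde z_j+\tilde a=z_j+3u/4<r_j^*$, so $\tilde Q_j=0$.

If $u<a$, then $\tilde a=a-u/2$ and $\tilde s=(s-u/4)^+$. Also $s\le a-u$, because $z_j+u\le r_j^*$. We may assume $s>u/4$. The inequality $(1-y)^2\le1/(1+2y)$ holds on $[0,1]$. Taking $y=u/(4s)$ gives

$$\frac{\tilde s^2}{s^2}\le\frac{s}{s+u/2}\le\frac{a-u/2}{a},$$

which proves the claim.

*Step 3. Acceptance in general.* If $u<a$, then $\tilde s\le s$ and

$$\tilde Q_j\le\frac{a}{a-u/2}\,Q_j\le(1+2w)Q_j .$$

If $u\ge a$, then $\tilde a=u/2$, $\tilde s\le s+3u/4$ and $w\ge1/2$. Hence

$$\tilde Q_j\le\frac{4s^2}{u}+\frac{9u}4\le4Q_j+3u .$$

In both cases,

$$\tilde Q_j\le(1+6w)Q_j+3u. \tag{14}$$

*Step 4. Expected effect of (3).* Condition on the nominee. If $\rho_j\le r_j^*$, Steps 1 and 2 show that $Q$ does not increase. Otherwise (P2), (13) and (14) bound its expected increase by

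$$q(6wQ_j+3u)-(1-q)wQ_j\le3qu .$$

Acceptance lowers $m$ by $u/4$ and rejection raises it by $u$. Using (P1), we obtain

$$E[\tilde Q\mid\Im]\le Q+3qu,\qquad E[\tilde m\mid\Im]\le m-\Big(\frac14-\frac{5q}2\Big)u. \tag{15}$$

*Step 5. Effect of (4).* This operation preserves every $s_k$. It therefore divides $\tilde Q$ by $1+\gamma$, and it adds $\gamma\sum_k\tilde a_k$ to $\tilde m$. By (11) and $\gamma\le1/6$,

$$\Psi'\le(1+2\gamma)\tilde m+\Big(\gamma+\frac3{1+\gamma}\Big)\tilde Q\le(1+2\gamma)\tilde m+3\Big(1-\frac\gamma2\Big)\tilde Q .$$

Insert (15), and note that $\frac14-\frac{5q}2-9q\ge\frac18$ and $u=m/N$. This yields

$$E[\Psi'\mid\Im]\le\Big(1+2\gamma-\frac1{8N}\Big)m+3\Big(1-\frac\gamma2\Big)Q=\Big(1-\frac1{40N}\Big)\Psi .$$

For the last assertion, Step 2 gives $\tilde Q\le Q$, and $\tilde m=m-u/4$. Both bounds in (15) then hold without expectations, and Step 5 applies unchanged. ■

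**Theorem 6.2 (Geometric convergence)** *Let $A_d$ be any set of the form (1). Assume (H0), (E) and (9). Then, for all $n\ge0$,*

$$P(r_n\ne r^*)\le E\|\rho_n-r^*\|_1\le8K\Big(1-\frac1{40N}\Big)^n, \tag{16}$$

*and*

$$E[W]\le80BN(\ln K+4). \tag{17}$$

*With probability one, $\rho_n\to r^*$ and $r_n=r^*$ for all large $n$. The choice $\tau=\Delta/2$, $B=\max\{1,\lceil6400\sigma^2/\Delta^2\rceil\}$ gives $E[W]=O(\kappa N\log K)$.*

**Proof.** Initially $m=K$ and $s_j\le a_j$, so $\Psi_0\le4K$. Lemmas 4.2, 6.1 and 5.1 give (16).

Let $n_0=\lceil40N\ln(8K)\rceil$. The right side of (16) is at most one at $n_0$, so

$$\sum_nP(r_n\neq r^*)\le n_0+40N\le40N(\ln K+4).$$

Each iteration lasts $2B$ periods, which gives (17). Finally, $\sum_n\|\rho_n-r^*\|_1$ has finite mean and is therefore almost surely finite. ■

### 6.2 Operation with unknown constants

When $\Delta$ is unknown, we run the algorithm in stages $k=0,1,\dots$. Stage $k$ uses batch length $2^k$ and a tolerance $\tau_k$, and it lasts

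$$n_k=\lceil40N\ln(8NK^2\,16^k)\rceil$$

iterations. It starts from an allocation $x^k$, with $a=(4^{-k}/N)\mathbf 1$ and $z=x^k-a$. The allocation $x^0\in A_d$ is arbitrary, and $x^{k+1}$ is a feasible point nearest to the final surrogate state of stage $k$.

**Theorem 6.3** *Assume (H0) and (E). If (9) holds in every stage $k\ge k_0$, then*

$$E[W]=O\big(2^{k_0}N(\log(NK)+k_0)\big).$$

*If $\sigma>0$ is known, the choice $\tau_k=40\sigma2^{-k/2}$ gives $E[W]=O(\kappa N\log(NK\kappa))$. The choice $\tau_k=2^{-k/4}$ uses neither constant and gives a finite $k_0$ that depends only on $\Delta$ and $\sigma$.*

**Proof.** At the start of stage $k$ we have $m=4^{-k}$ and $s_j=(x_j^k-r_j^*)^+$. Thus $\Psi\le4NK^24^k$ always, and $\Psi=4^{-k}$ if $x^k=r^*$.

Let $k\ge k_0$. Lemmas 5.1 and 6.1 give $P(x^{k+1}\ne r^*)\le4^{-k}$. They also show that, given $x^k=r^*$, each iteration of stage $k$ is non-optimal with probability at most $2\cdot4^{-k}$.

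A stage $k>k_0$ therefore contributes at most $2^{k+1}n_k\cdot6\cdot4^{-k}$ to $E[W]$. These terms sum to $O(N\log(NK))$. Stages $0,\dots,k_0$ together last at most $2^{k_0+2}n_{k_0}$ periods. This proves the general bound.

For the first choice of $\tau_k$, condition (9) holds once $2^k\ge6400\sigma^2/\Delta^2$. For the second, $\tau_k\to0$ and $2^k\tau_k^2\to\infty$. ■

The noise conditions of [1] allow growing variances and slowly vanishing biases, which (E) does not. Almost sure convergence under (H0) holds in that setting too. Let $\varepsilon_{t+1}$ be the vector of errors in the difference estimates of period $t$, with zeros outside $\mathcal C$, and let $\Im_t$ be the preceding history.

**Proposition 6.4** *Assume (H0). Let $\eta_t>0$ and $\sigma_t$ be adapted sequences such that $E[\|\varepsilon_{t+1}\|^2\mid\Im_t]\le\sigma_t^2$ and, almost surely,*

$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t\|E[\varepsilon_{t+1}\mid\Im_t]\|<\infty,\qquad\sum_t\eta_t^2\sigma_t^2<\infty .$$

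*Let each iteration consist of one batch, which ends when its weights $\eta_t$ sum to at least one. Nominate from the $\eta$-weighted averages, and accept every nomination. Then, almost surely, $\rho_n\to r^*$ and $r_n=r^*$ for all large $n$.*

**Proof.** The series $\sum_t\eta_t\varepsilon_{t+1}$ converges almost surely, because its predictable part converges absolutely and its martingale part has summable conditional variances. The batch errors therefore tend to zero.

Once they are below $\Delta/2$, the nominee's candidate costs less than $\Delta$ above the best candidate. As in the proof of (P2), this forces $\rho_j\le r_j^*$. From then on, $\Psi$ contracts in every iteration by the last assertion of Lemma 6.1. Lemma 5.1 completes the proof. ■

## 7 Optimality of the bound

For the lower bound we allow more information than our algorithm uses. A *local scheme* chooses an allocation $r$ in each period, using the past and possibly randomization. It then receives an estimate of $J_d(x')-J_d(x)$ for every pair of feasible points $x,x'$ that differ by one transfer and lie within maximum-norm distance one of $r$. It does not observe absolute cost levels. For the capacity problem, these differences determine every surrogate gradient that [1] can use while operating at $r$.

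**Theorem 7.1** *There is an absolute constant $c>0$ with the following property. Consider the capacity problem with $N\ge2$ and $K\ge N^2$, and let $\Delta>0$ and $\sigma\ge0$. For every local scheme, even one that knows $\Delta$ and $\sigma$, there are a cost satisfying (H0) and unbiased estimates satisfying (E) such that*

$$E[W]\ge c\,\kappa N\ln K .$$

**Proof.** See the Appendix.

Together with Theorem 6.2, this shows that the minimax value of $E[W]$ over the class defined by (H0) and (E) is $\Theta(\kappa N\log K)$ for the capacity problem with $K\ge N^2$. Smaller classes, such as separable costs or costs satisfying (H1), may admit better bounds.

## 8 Conclusions

A one-sided condition on single transfers suffices for on-line convergence to the optimal allocation. Under (E), the convergence is geometric, and the expected time spent away from the optimum is finite and logarithmic in $K$. For the capacity problem with $K\ge N^2$, the dependence on $N$, $K$ and $\sigma/\Delta$ is optimal up to an absolute constant.

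These results concern the update (3)–(4), which replaces the gradient step of [1]. We have not optimized the numerical constants. Costs with several minimizers, and the exact order for $K<N^2$, are not treated here.

## APPENDIX

**Proof of Theorem 7.1.** We hide an order in which the resources should be assigned, in the spirit of the hidden-prefix problem of [19]. The noise erases observations at random, as in [20]. The instance is random, and a lower bound on the average of $E[W]$ gives the same bound for some fixed instance.

*Step 1. The noise.* Each cost below changes by at most $3\Delta$ under one transfer. Put $p=9\Delta^2/(9\Delta^2+\sigma^2)$, so that $1/p\ge\kappa/9$. Each period is independently *live* with probability $p$. A live period reports all true differences multiplied by $1/p$. Any other period reports zeros.

These estimates are unbiased. Over $B$ periods at one allocation, the largest error of their averages has second moment at most $9\Delta^2(1-p)/(pB)=\sigma^2/B$. Hence (E) holds.

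Whether a period is live is independent of the instance and of the allocation chosen for that period. The expected number of non-optimal live periods is therefore $pE[W]$. It suffices to find $S=\Omega(N\ln K)$ such that the first $S$ live allocations all differ from $r^*$ with probability at least $1/2$. Then $E[W]\ge S/(2p)$.

From now on, fix the scheme's internal randomness and the set of live periods. Each live allocation is then a function of the earlier live reports. Let $C=2^{20}$.

*Step 2. The case $N<4C$.* Take $r^*=[y,K-y,0,\dots,0]$ with $y$ uniform on $\{0,\dots,K\}$, and let $J_d(r)=\Delta\sum_j(r_j^*-r_j)^+$. This cost satisfies (H0).

A live report at $r$ is determined by the signs of $r_1^*-r_1$ and $r_2^*-r_2$, so it has at most nine values. As $y$ varies, the first $S$ live allocations range over at most $9^S/8$ points. For $S=\lfloor\log_9(4K)\rfloor$ this is at most $K/2$, so they include $r^*$ with probability at most $1/2$. Since $N$ is bounded and $K\ge4$, we have $S=\Omega(N\ln K)$.

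In the remaining steps, $N\ge4C$.

*Step 3. The cost.* Divide the resources $1,\dots,K$ into consecutive runs. Set $T_0=0$. While $R_l=K-T_{l-1}$ is positive, set

$$\lambda_l=\min\big\{R_l,\ \max\{16,\lceil CR_l/N\rceil\}\big\},\qquad T_l=T_{l-1}+\lambda_l .$$

Let $M$ be the number of runs. The lengths $\lambda_l$ are nonincreasing, and $\lambda_l\ge\max\{16,CR_l/N\}$ for $l<M$. While $R_l\ge N$, we have $R_{l+1}\ge(1-2C/N)R_l\ge e^{-4C/N}R_l$. Consequently,

$$M\ge\frac N{4C}\ln\frac KN\ge\frac N{8C}\ln K\ge12. \tag{18}$$

Assign run $l$ to a user $j_l$, where $j_1,\dots,j_M$ are independent and uniform. Let the vector $v^t$ count, for each user, its resources among the first $t$. Put $r^*=v^K$. For $x\in\mathbb Z_+^N$, define

$$D_t(x)=\sum_j(v_j^t-x_j)^+,\qquad G_t(x)=2D_t(x)+\max\{K-t,D_t(x)\},$$

$$J_d(x)=\Delta\min_{0\le t\le K}G_t(x).$$

A transfer changes each $D_t$ by at most one, so it changes $J_d$ by at most $3\Delta$.

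To verify (H0), let $r_i>r_i^*$ and $b=r-e_i$. Then $D_t(b)=D_t(r)$ for all $t$. Choose $t$ minimizing $G_t(b)$.

- If $D_t(b)>0$, adding a resource to a user $j$ with $b_j<v_j^t$ lowers $G_t$ by at least two.
- If $D_t(b)=0$, then $t<K$. For the owner $j$ of resource $t+1$, we have $G_{t+1}(b+e_j)=G_t(b)-1$.

In both cases $J_d(b+e_j)\le J_d(r)-\Delta$.

*Step 4. A report depends on late runs only if many earlier runs were guessed.* For feasible $x$, let $t(x)$ be the smallest minimizer of $G_t(x)$. Let $t'<t=t(x)$. If $D_{t'}(x)\ge K-t'$, then $G_{t'}(x)=3D_{t'}(x)\le G_t(x)$, a contradiction. So $D_{t'}(x)<K-t'$. Together with $G_t(x)<G_{t'}(x)$, this gives

$$\sum_j(x_j-v_j^{t'})^+=K-t'+D_{t'}(x)\le2(K-t'), \tag{19}$$

$$D_t(x)-D_{t'}(x)<(t-t')/2. \tag{20}$$

Define the *depth* of an allocation $r$ as the least $k$ such that $t(x)\le T_k$ for all feasible $x$ with $\|x-r\|_\infty\le1$. The depth of $r^*$ is $M$. Say that $r$ *hits* run $l<M$ if the vector $y=(r-\mathbf 1-v^{T_{l-1}})^+$ satisfies

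$$\sum_jy_j\le2R_l\qquad\text{and}\qquad y_{j_l}\ge\lambda_l/8 .$$

We claim that an allocation of depth $k>k'$ hits at least $(k-k'-3)/3$ of the runs $k'+1,\dots,k-1$. We may assume $k\ge k'+2$.

Choose a feasible $x$ with $\|x-r\|_\infty\le1$ and $T_{k-1}<t(x)\le T_k$. Call resource $t$ *covered* if $D_t(x)=D_{t-1}(x)$, and let $f_l$ be the covered fraction of run $l$. By (20),

$$\sum_{l=l_0}^{k-1}\lambda_l\big(f_l-\tfrac12\big)\ge-\lambda_k/2\qquad(k'<l_0<k).$$

The weights $1/\lambda_l$ are nondecreasing. Summation by parts therefore expresses $\sum_{l=k'+1}^{k-1}(f_l-\frac12)$ as a nonnegative combination of these tail sums, with total weight $1/\lambda_{k-1}$. Hence

$$\sum_{l=k'+1}^{k-1}\big(f_l-\tfrac12\big)\ge-\tfrac12 .$$

Since $f_l\le1$, at least $(k-k'-3)/3$ of these runs have $f_l\ge1/4$.

Each such run is hit. Indeed, $r-\mathbf 1\le x$, so (19) with $t'=T_{l-1}$ gives $\sum_jy_j\le2R_l$. Also $r-\mathbf 1\ge x-2\cdot\mathbf 1$, so $y_{j_l}\ge\lambda_l/4-2\ge\lambda_l/8$. This proves the claim.

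Now suppose that $r$ is a function of $j_1,\dots,j_{l-1}$. When $\sum_j y_j\le 2R_l$, at most $16R_l/\lambda_l\le16N/C$ users have $y_j\ge\lambda_l/8$. Thus

$$P(r\text{ hits run }l\mid j_1,\dots,j_{l-1})\le2^{-16}. \tag{21}$$

*Step 5. Counting.* Let $S=\lfloor M/12\rfloor$. Let $k_s$ be the largest depth among the first $s$ live allocations, with $k_0=0$. If one of the first $S$ live allocations is $r^*$, then $k_S=M$.

Fix a deterministic sequence $0=k_0\le k_1\le\dots\le k_S=M$. There are at most $4^M$ such sequences. Simulate the scheme, computing the $s$th live report from the truncated cost $\Delta\min_{t\le T_{k_s}}G_t$. The $s$th simulated live allocation depends only on $j_1,\dots,j_{k_{s-1}}$.

For $l<M$ with $k_{s-1}<l\le k_s$, let $X_l$ indicate that this allocation hits run $l$. The variable $X_l$ is a function of $j_1,\dots,j_l$, and (21) applies to it. A union bound over subsets of runs gives

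$$P\Big(\sum_lX_l\ge M/4\Big)\le2^M(2^{-16})^{M/4}=2^{-3M}.$$

On the event that the fixed sequence is the true sequence of largest depths, induction on $s$ shows that the simulated and true allocations coincide. Step 4 then gives

$$\sum_lX_l\ge\sum_{s=1}^S\frac{k_s-k_{s-1}-3}{3}=\frac M3-S\ge\frac M4 .$$

Summing over the sequences, the probability that $r^*$ occurs among the first $S$ live allocations is at most $4^M2^{-3M}\le1/2$. By (18), $S\ge M/24=\Omega(N\ln K)$. Step 1 now gives the theorem. ■
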